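\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{;}{a}{,}{,}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Uad}{U_{\mathrm{ad}}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Pb}{(\mathrm{P}_\beta)}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}

\title{Sparse optimal control of stable bilinear systems with zero targets:\\ a short proof of uniqueness for large quadratic weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

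\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of El Mezegueldy and Dardour on bilinear systems with a scalar control, a bounded control operator, exponentially stable free dynamics, zero targets and an $L^2$--$L^1$ control cost. The theorem says that optimal controls vanish after an explicit time, and that there is exactly one of them if the $L^2$ weight exceeds an explicit threshold; neither the time nor the threshold depends on the horizon. Our proof uses no adjoint state, optimality system or weak compactness. One estimate, read off the Dyson series, shows that removing the tail of a competitive control lowers the cost, and that above the threshold the cost is strongly convex on the controls that remain. The constants obtained are at least as good as the original ones. The same estimate gives a second horizon-independent threshold, which is valid even without the $L^1$ term.
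\end{abstract}

\begin{quote}\small\noindent\textbf{Keywords:} Bilinear systems; sparsity in time; uniqueness; Dyson series; strong convexity\end{quote}

\section{Introduction}\label{sec:intro}

The state of a bilinear system depends nonlinearly on the control. Even a quadratic tracking problem for such a system is therefore nonconvex in general, and it may have several solutions. A large quadratic penalty on the control restores uniqueness, but the usual estimates ask for a penalty that grows with the length of the time interval.

Let $A$ generate a $C_0$-semigroup on a Hilbert space $H$, and let $B$ be a bounded operator on $H$. A scalar control $u$ determines a state $y_u$ through
\begin{equation}\label{eq:state}
y'(t)=Ay(t)+u(t)By(t),\quad 0<t<T,\qquad y(0)=y_0.
\end{equation}
For zero targets its cost is
\begin{equation}\label{eq:cost}
J(u)=\frac{\gamma_1}{2}\norm{y_u(T)}^2+\frac{\gamma_2}{2}\int_0^T\norm{y_u(t)}^2\dd t+\frac{\alpha}{2}\norm{u}_{L^2}^2+\beta\norm{u}_{L^1}.
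\end{equation}
With $\Uad$ the set of square integrable controls taking values in a given closed interval that contains $0$, the problem is
\begin{equation}\label{eq:problem}
\Pb\qquad\min_{u\in\Uad}J(u).
\end{equation}

\citet[Theorem~6.5]{ED2026} proved that the penalty need not grow with $T$ if the semigroup is exponentially stable and $\beta>0$. Under these hypotheses every solution vanishes after an explicit time, and the solution is unique once $\alpha$ exceeds an explicit threshold. Both quantities are independent of $T$ and of the control bounds. Their proof, the only one we know of, first obtains existence from the weak-to-strong continuity theorem of \citet{BMS1982}. It then uses the adjoint equation and a duality identity to write every solution as a projected soft-thresholding of a switching function. Finally, four weighted Gronwall estimates, for the state, the adjoint and their increments, turn this pointwise law into a contraction.

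That route continues two lines of work. Uniqueness through the optimality system is classical for bilinear problems on short horizons \citep{BradleyLenhart1994}; for a Schr\"odinger equation, \citet[Remark~1]{BaudouinSalomon2008} obtain it with a threshold proportional to $T$. Thresholding laws for $L^1$ costs in the control of partial differential equations go back to \citet{Stadler2009}, and sparse controls that shut down in finite time are studied by \citet{CasasKunisch2017} and \citet{KKR2017}.

The tools used here are also classical. The Dyson series \citep[Section~III.1]{EngelNagel2000} is developed for \eqref{eq:state} with integrable controls by \citet[Section~III]{BCC2019}, and \citet[Lemma~7]{BaudouinSalomon2008} expand the state in powers of a perturbation of the control. Uniform convexity of the reduced cost is a standard source of uniqueness; see \citet{WangYong2013} for control-affine ordinary differential equations. From \citet{ED2026} we take the bound $\beta\norm{u}_{L^1}\le J(0)$, the use of the exponential weight, and the plan of localizing the controls before comparing them.

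Our main contribution is a proof of their theorem, under the same hypotheses, that works directly with the cost. It consists of one lemma and two steps. The lemma bounds the state and its derivatives with respect to the control by those of an explicitly solvable scalar equation. The bound on the first derivative shows that late control action costs more than it can save. The bound on the second derivative shows that, for $\alpha$ above the threshold, $J$ is strongly convex on the remaining candidates, which gives existence and uniqueness together. No result from the papers above is assumed. The shut-down time obtained is no later than the original one, and the threshold is at most one third of the original one.

The lemma has two further consequences, which the main proof does not need. For exponentially stable systems with zero targets, it gives a threshold for $\alpha$ that is independent of $T$, of the control bounds and of $\beta\ge0$. For arbitrary semigroups and targets, with finite control bounds, it gives the separation estimate of \citet[Theorem~6.2]{ED2026}, stated for stationary controls.

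Section~\ref{sec:setting} fixes the hypotheses and proves the lemma, and Section~\ref{sec:uniqueness} proves the theorem. The two further consequences are in Section~\ref{sec:further}, followed by closing comments in Section~\ref{sec:conclusion}.

\section{Setting and preliminaries}\label{sec:setting}

A single estimate for the state equation carries the whole argument. We prove it here and deduce bounds on the first two derivatives of the tracking cost along lines.

The space $H$ is a real Hilbert space, $B\in\mathcal L(H)$, $y_0\in H$ and $0<T<\infty$. The weights satisfy $\gamma_1,\gamma_2,\beta\ge0$ and $\alpha>0$, and
\[
\Uad:=\{u\in L^2(0,T)\colon a\le u\le b\text{ a.e.}\},\qquad-\infty\le a\le0\le b\le\infty.
\]
Except in Proposition~\ref{prop:separation}, the semigroup generated by $A$ satisfies
\begin{equation}\label{eq:stable}
\norm{S(t)}\le Me^{-\lambda t}\quad(t\ge0),\qquad\text{with } M\ge1,\ \lambda>0.
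\end{equation}
We abbreviate
\[
m:=M\norm{y_0},\quad \kappa:=M\norm{B},\quad \Gamma:=\gamma_1+\frac{\gamma_2}{2\lambda},\quad J_0:=\frac{m^2\Gamma}{2},\quad \abs{u}_t:=\int_0^t\abs{u(s)}\dd s.
\]
The state is understood in the mild sense: $y_u\in C([0,T];H)$ solves $y=g+V_uy$, where
\[
g(t):=S(t)y_0,\qquad (V_uf)(t):=\int_0^tS(t-s)\,u(s)Bf(s)\dd s.
\]

The next lemma compares \eqref{eq:state} with the scalar equation $x'=(-\lambda+\kappa\abs{u})x$, $x(0)=m$.

\begin{lemma}\label{lem:majorant}
For every $u\in L^1(0,T)$ the state $y_u$ exists and is unique. For $u,v\in L^1(0,T)$ the map $r\mapsto y_{u+rv}$ is smooth from $\R$ to $C([0,T];H)$, and
\begin{equation}\label{eq:majorant}
\norm{\partial_r^k\,y_{u+rv}(t)}\le m\,e^{-\lambda t+\kappa\abs{u+rv}_t}\,\bigl(\kappa\abs{v}_t\bigr)^k,\qquad t\in[0,T],\quad k=0,1,2,\dots
\end{equation}
\end{lemma}

\begin{proof}
Give $C([0,T];H)$ the equivalent norm $\norm{f}_\lambda:=\max_te^{\lambda t}\norm{f(t)}$, so that $\norm{g}_\lambda\le m$. By \eqref{eq:stable} and induction on $n$, for $w_1,\dots,w_n\in L^1(0,T)$,
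\begin{equation}\label{eq:word}
e^{\lambda t}\norm{(V_{w_n}\cdots V_{w_1}f)(t)}\le\norm{f}_\lambda\,\kappa^n\int_{0<s_1<\dots<s_n<t}\ \prod_{i=1}^n\abs{w_i(s_i)}\dd s.
\end{equation}
If all $w_i$ equal $w$, the integral is $\abs{w}_t^n/n!$ by symmetry. Hence $\sum_nV_u^n$ converges in operator norm and inverts $I-V_u$. The unique state is the Dyson series $y_u=\sum_nV_u^ng$.

Now multiply out $y_{u+rv}=\sum_n(V_u+rV_v)^ng$ and apply \eqref{eq:word} to each term. The resulting bounds are exactly the terms obtained by multiplying out the left-hand side of
\[
m\sum_{n\ge0}\kappa^n\int_{0<s_1<\dots<s_n<t}\ \prod_{i=1}^n\bigl(\abs{u(s_i)}+\abs{r}\abs{v(s_i)}\bigr)\dd s
=m\,e^{\kappa\abs{u}_t}\,e^{\kappa\abs{r}\abs{v}_t}.
\]
They increase with $t$, so taking $t=T$ shows that the expansion converges absolutely in $C([0,T];H)$ for every $r$. We may thus rearrange it as a power series $\sum_kc_kr^k$. Collecting the bounds that carry the factor $\abs{r}^k$ gives $e^{\lambda t}\norm{c_k(t)}\le me^{\kappa\abs{u}_t}(\kappa\abs{v}_t)^k/k!$. This is \eqref{eq:majorant} at $r=0$, and replacing $u$ by $u+rv$ gives it at any $r$.
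\end{proof}

To treat both tracking terms at once, let $\mu:=\gamma_1\delta_T+\gamma_2\dd t$ on $(0,T]$ and write their sum as $\Psi(u):=\frac12\int\norm{y_u}^2\dd\mu$. Direct integration gives
\begin{equation}\label{eq:tail}
m^2\int_{\{t>s\}}e^{-2\lambda t}\dd\mu(t)\le2J_0\,e^{-2\lambda s},\qquad s\ge0.
\end{equation}
In particular $J(0)=\Psi(0)\le J_0$. With $y=y_{u+rv}$, the first two derivatives of $\frac12\norm{y}^2$ in $r$ are $\langle y,\partial_ry\rangle$ and $\norm{\partial_ry}^2+\langle y,\partial_r^2y\rangle$. Therefore \eqref{eq:majorant} yields
\begin{align}
\abs{\partial_r\Psi(u+rv)}&\le\kappa m^2\int e^{-2\lambda t+2\kappa\abs{u+rv}_t}\,\abs{v}_t\dd\mu(t),\label{eq:first}\\
\partial_r^2\Psi(u+rv)&\ge-\kappa^2m^2\int e^{-2\lambda t+2\kappa\abs{u+rv}_t}\,\abs{v}_t^2\dd\mu(t).\label{eq:second}
\end{align}
By \eqref{eq:first}, $\Psi$ is Lipschitz on balls of $L^1(0,T)$, so $J$ is continuous on $L^2(0,T)$.

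\section{Localization and uniqueness}\label{sec:uniqueness}

Each of the last two inequalities proves one half of the theorem: \eqref{eq:first} confines the solutions to a convex set, and \eqref{eq:second} makes $J$ strongly convex on that set when $\alpha$ is large. We write $\ln^+x:=\ln\max\{x,1\}$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:stable} and $\beta>0$, and put
\[
R:=\frac{J_0}{\beta},\quad\theta:=e^{\kappa R},\quad c:=2\kappa J_0\theta^2,\quad
\tau:=\frac1{2\lambda}\ln^+\frac c\beta,\quad\alpha_*:=\kappa c\,\frac{1-e^{-2\lambda\tau}}{2\lambda}.
\]
These numbers do not involve $T$, $a$, $b$ or $\alpha$. For each $T>0$ the following hold.
\begin{enumerate}[label=\textup{(\arabic*)},leftmargin=*]
\item All solutions of $\Pb$ belong to
\[
\Cs:=\{u\in\Uad\colon\norm{u}_{L^1}\le R,\ u(t)=0\text{ for a.e. }t>\tau\}.
\]
\item If $\alpha>\alpha_*$, then $\Pb$ has exactly one solution.
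\end{enumerate}
\end{theorem}

\begin{proof}
The set $\Cs$ is closed and convex in $L^2(0,T)$, and it contains $0$.

\emph{Step 1: removing the tail.} Let $u\in\Uad$ with $J(u)\le J(0)$. Then $\beta\norm{u}_{L^1}\le J_0$, that is, $\norm{u}_{L^1}\le R$. Split $u=w+v$, where $w:=u\mathbf 1_{\{t\le\tau\}}\in\Cs$ and $v:=u\mathbf 1_{\{t>\tau\}}$. We have $\norm{w+rv}_{L^1}\le R$ for $r\in[0,1]$, and $\abs{v}_t=0$ for $t\le\tau$. So \eqref{eq:first} and \eqref{eq:tail} give
\[
\abs{\partial_r\Psi(w+rv)}\le c\,e^{-2\lambda\tau}\norm{v}_{L^1}\le\beta\norm{v}_{L^1},\qquad r\in[0,1].
\]
Since $w$ and $v$ have disjoint supports, it follows that
\[
J(u)-J(w)=\Psi(u)-\Psi(w)+\beta\norm{v}_{L^1}+\frac\alpha2\norm{v}_{L^2}^2\ge\frac\alpha2\norm{v}_{L^2}^2.
\]
If $u$ is a solution, this forces $v=0$, which proves (1). It also shows that $\inf_{\Cs}J=\inf_{\Uad}J$.

\emph{Step 2: strong convexity.} Let $u_1,u_2\in\Cs$ and $v:=u_2-u_1$. By the Cauchy--Schwarz inequality,
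\[
\abs{v}_t^2\le\norm{v}_{L^2}^2\min\{t,\tau\}=\norm{v}_{L^2}^2\int_0^\tau\mathbf 1_{\{t>s\}}\dd s.
\]
Insert this into \eqref{eq:second}, exchange the integrals and use \eqref{eq:tail}. For $r\in[0,1]$ we get
\[
\partial_r^2\Psi(u_1+rv)\ge-\kappa c\,\norm{v}_{L^2}^2\int_0^\tau e^{-2\lambda s}\dd s=-\alpha_*\norm{v}_{L^2}^2.
\]
Along this segment the quadratic control cost has second derivative $\alpha\norm{v}_{L^2}^2$, and the $L^1$ term is convex. Hence
\begin{equation}\label{eq:midpoint}
\frac{\alpha-\alpha_*}{8}\norm{u_1-u_2}_{L^2}^2\le\frac{J(u_1)+J(u_2)}2-J\Bigl(\frac{u_1+u_2}2\Bigr)\le\frac{J(u_1)+J(u_2)}2-\inf_{\Cs}J.
\end{equation}
If $\alpha>\alpha_*$, a minimizing sequence in $\Cs$ is Cauchy by \eqref{eq:midpoint}. Its limit solves $\Pb$, by the continuity of $J$ and Step~1. Any two solutions lie in $\Cs$, so they coincide by \eqref{eq:midpoint}.
\end{proof}

The original statement now follows by comparing constants.

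\begin{corollary}[{\citealp[Theorem~6.5]{ED2026}}]\label{cor:original}
Assume \eqref{eq:stable} and $\beta>0$. With $R$ and $\theta$ as above, let
\begin{gather*}
K:=m\theta,\qquad K':=MK\Gamma\theta,\qquad t_\beta:=\frac1{2\lambda}\ln^+\frac{\norm{B}KK'}{\beta},\\
L_1:=\kappa K\theta,\qquad L_2:=M\bigl(\Gamma L_1+\norm{B}K'\bigr)\theta,\qquad L_\infty:=\norm{B}\bigl(L_1K'+KL_2\bigr).
\end{gather*}
For each $T>0$, all solutions of $\Pb$ have $L^1$ norm at most $R$ and vanish on $[t_\beta,T]$. If $\alpha>L_\infty(1-e^{-2\lambda t_\beta})/(2\lambda)$, there is exactly one solution.
\end{corollary}

\begin{proof}
Substitution gives $\norm{B}KK'=\theta c$, $L_2=2\kappa\theta K'$ and $L_\infty=3\theta^2\kappa c$. As $\theta\ge1$, we obtain
\[
t_\beta\ge\tau,\qquad L_\infty\frac{1-e^{-2\lambda t_\beta}}{2\lambda}\ge3\theta^2\alpha_*\ge\alpha_*,
\]
and Theorem~\ref{thm:main} applies.
\end{proof}

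\begin{remark}
Controls are elements of $L^2(0,T)$, so vanishing is meant almost everywhere. A continuous representative, as used by \citet{ED2026}, then vanishes at every point of $[t_\beta,T]$, even if $t_\beta=T$. Indeed, either $\tau=0$, or $\theta>1$ and $\tau<t_\beta$. In both cases $t_\beta\le T$ implies $\tau<T$, and the representative vanishes on $[\tau,T]$ by continuity.
\end{remark}

\section{The smooth cost and separation of stationary controls}\label{sec:further}

The convexity argument of Step~2 applies to other sets of controls. On a ball of $L^2(0,T)$ it removes the hypothesis $\beta>0$, and on a single segment it separates stationary controls.

An $L^2$ bound lets $\abs{u}_t$ grow only like $\sqrt t$, which the exponential decay absorbs.

\begin{theorem}\label{thm:smooth}
Assume \eqref{eq:stable} and $\alpha\ge6\kappa^2J_0/\lambda$. Then the zero-target problem $\Pb$ has exactly one solution for each $T>0$ and each $\beta\ge0$.
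\end{theorem}

\begin{proof}
The closed convex set $\Cs':=\{u\in\Uad\colon\norm{u}_{L^2}^2\le2J_0/\alpha\}$ contains every admissible $u$ with $J(u)\le J(0)$. For $u\in\Cs'$,
\[
2\kappa\abs{u}_t\le2\kappa\sqrt t\,\norm{u}_{L^2}\le\lambda t+\frac{\kappa^2}{\lambda}\norm{u}_{L^2}^2\le\lambda t+\frac13.
\]
Moreover $\int te^{-\lambda t}\dd\mu\le\gamma_1/\lambda+\gamma_2/\lambda^2\le2\Gamma/\lambda$. For $u_1,u_2\in\Cs'$, $v:=u_2-u_1$ and $r\in[0,1]$, inequality \eqref{eq:second} and $\abs{v}_t^2\le t\norm{v}_{L^2}^2$ therefore give
\[
\partial_r^2\Psi(u_1+rv)\ge-e^{1/3}\,\frac{4\kappa^2J_0}{\lambda}\norm{v}_{L^2}^2\ge-\frac23e^{1/3}\alpha\norm{v}_{L^2}^2.
\]
Since $e<27/8$, we have $\frac23e^{1/3}<1$. Thus \eqref{eq:midpoint} holds on $\Cs'$ with a positive constant on the left, and existence and uniqueness follow as in Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
For $\beta=0$, \citet[Remark~6.6]{ED2026} obtain a threshold independent of $T$ under the restriction $\kappa\max\{-a,b\}<\lambda$. Theorem~\ref{thm:smooth} shows that this restriction is unnecessary. For the heat equation of their scenario~C, the threshold of Theorem~\ref{thm:smooth} is about $3.1$, while that of Corollary~\ref{cor:original} is about $4.6\times10^{10}$. Neither covers the value $\alpha=10^{-3}$ used in that experiment.
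\end{remark}

For the last result we drop \eqref{eq:stable} and allow targets $y_T\in H$ and $y_d\in L^2(0,T;H)$, so that $y_u(T)$ and $y_u(t)$ in \eqref{eq:cost} become $y_u(T)-y_T$ and $y_u(t)-y_d(t)$. We call $\bar u\in\Uad$ \emph{stationary} if, for every $u\in\Uad$, the right derivative of $r\mapsto J(\bar u+r(u-\bar u))$ at $0$ is nonnegative.

\begin{proposition}\label{prop:separation}
Let $(S(t))$ be any $C_0$-semigroup and let $\rho:=\max\{-a,b\}$ be finite. Put
\begin{gather*}
M_T:=\sup_{0\le t\le T}\norm{S(t)},\qquad K_y:=M_T\norm{y_0}e^{M_T\norm{B}\rho T},\\
N:=\gamma_1\bigl(K_y+\norm{y_T}\bigr)+\gamma_2\bigl(TK_y+\sqrt T\norm{y_d}_{L^2(0,T;H)}\bigr),\qquad L:=M_T^2\norm{B}^2K_yN.
\end{gather*}
If $u_1\neq u_2$ are stationary, the Lebesgue measure of $D:=\{u_1\neq u_2\}$ satisfies $L\abs{D}\ge\alpha$.
\end{proposition}

\begin{proof}
The proof of Lemma~\ref{lem:majorant} uses the semigroup bound only on $[0,T]$ and does not use $\lambda>0$. So the lemma holds with $M=M_T$ and $\lambda=0$. For $v:=u_2-u_1$ and $r\in[0,1]$, the state $y=y_{u_1+rv}$ thus satisfies $\norm{y(t)}\le K_y$ and $\norm{\partial_r^2y(t)}\le M_T^2\norm{B}^2K_y\norm{v}_{L^1}^2$. The second derivative of the tracking terms is then at least
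\[
-N\max_t\norm{\partial_r^2y(t)}\ge-L\norm{v}_{L^1}^2\ge-L\abs{D}\norm{v}_{L^2}^2.
\]
If $L\abs{D}<\alpha$, then $J$ is strictly convex on the segment from $u_1$ to $u_2$. By stationarity each endpoint minimizes $J$ on this segment, which is impossible.
\end{proof}

\begin{remark}
Stationarity is the variational inequality (4.5) of \citet{ED2026}, and their law (4.4) is its pointwise form in terms of the adjoint state. One of the two nonnegative summands of their constant $L_\sigma$ equals $e^{2M_T\norm{B}\rho T}L$, so $L\le L_\sigma$. Proposition~\ref{prop:separation} therefore gives the bound $\abs{D}\ge\alpha/L_\sigma$ of their Theorem~6.2.
\end{remark}

\section{Conclusions}\label{sec:conclusion}

For exponentially stable bilinear systems with zero targets, the shut-down of sparse optimal controls and their uniqueness for large $\alpha$ both follow from a scalar majorant of the Dyson series. The argument also tells the roles of the two control costs apart. The $L^1$ term pays for removing the tail of a control, whereas a sufficiently large $L^2$ term gives uniqueness on every horizon by itself.

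The majorant sees only the norms of $S(t)$ and $B$, and \eqref{eq:second} discards a nonnegative term. Reaching the small weights used in computations will presumably require information on signs and dissipation. Unbounded control operators, and horizon-independent thresholds for nonzero targets, are not treated here.

\begin{thebibliography}{99}

\bibitem[Ball et~al.(1982)]{BMS1982}
J.~M. Ball, J.~E. Marsden and M.~Slemrod (1982). Controllability for distributed bilinear systems. \emph{SIAM J. Control Optim.} 20, 575--597.

\bibitem[Baudouin and Salomon(2008)]{BaudouinSalomon2008}
L.~Baudouin and J.~Salomon (2008). Constructive solution of a bilinear optimal control problem for a Schr\"odinger equation. arXiv:0804.1711.

\bibitem[Boussa\"id et~al.(2019)]{BCC2019}
N.~Boussa\"id, M.~Caponigro and T.~Chambrion (2019). On the Ball--Marsden--Slemrod obstruction for bilinear control systems. arXiv:1903.05846.

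\bibitem[Bradley and Lenhart(1994)]{BradleyLenhart1994}
M.~E. Bradley and S.~Lenhart (1994). Bilinear optimal control of a Kirchhoff plate. \emph{Systems Control Lett.} 22, 27--38.

\bibitem[Casas and Kunisch(2017)]{CasasKunisch2017}
E.~Casas and K.~Kunisch (2017). Stabilization by sparse controls for a class of semilinear parabolic equations. \emph{SIAM J. Control Optim.} 55, 512--532.

\bibitem[El~Mezegueldy and Dardour(2026)]{ED2026}
R.~El~Mezegueldy and Z.~Dardour (2026). Sparse optimal control for a class of infinite-dimensional bilinear systems: optimality conditions and uniqueness. arXiv:2611.23098.

\bibitem[Engel and Nagel(2000)]{EngelNagel2000}
K.-J. Engel and R.~Nagel (2000). \emph{One-Parameter Semigroups for Linear Evolution Equations}. Springer, New York.

\bibitem[Kalise et~al.(2017)]{KKR2017}
D.~Kalise, K.~Kunisch and Z.~Rao (2017). Infinite horizon sparse optimal control. \emph{J. Optim. Theory Appl.} 172, 481--517. arXiv:1602.08931.

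\bibitem[Stadler(2009)]{Stadler2009}
G.~Stadler (2009). Elliptic optimal control problems with $L^1$-control cost and applications for the placement of control devices. \emph{Comput. Optim. Appl.} 44, 159--181.

\bibitem[Wang and Yong(2013)]{WangYong2013}
Y.~Wang and J.~Yong (2013). A deterministic affine-quadratic optimal control problem. arXiv:1305.3559.

\end{thebibliography}

\end{document}
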